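# A Sharp Computational Threshold for Risk-Sensitive and Robust Adversarial RL: Beyond the Linear-Quadratic Case

Claude

*Autonomous unpublished manuscript*

## Abstract

In high-dimensional continuous spaces, efficient algorithms for risk-sensitive reinforcement learning (RSRL) and robust adversarial reinforcement learning (RARL) are largely confined to the linear-quadratic (LQ) setting. We study linear Gaussian dynamics with arbitrary strongly convex costs whose curvature is bounded by that of a given quadratic. The optimal policy is then nonlinear. We prove that the LQ game with the bounding quadratic cost determines the complexity of the entire class, through its optimal $\mathcal H_\infty$ level $\gamma_*$. If $\gamma_*<1$, a policy that is $\varepsilon$-optimal among all policies can be executed in time polynomial in the dimension and $1/\varepsilon$ per step, even for the average cost. If $\gamma_*>1$, then on $n$ copies of the system, finding a good action takes $e^{\Omega(n)}$ cost queries and is NP-hard, although the optimal value is finite. Thus the Riccati condition under which the LQ problem is well posed is the exact boundary of tractability for convex costs. The algorithm rests on an exact reformulation of RSRL as a strongly monotone game against an adversary who only shifts the mean of the noise.

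## 1 Introduction

An agent that acts on a physical system must guard against rare and costly trajectories, which the expected cost barely registers. Two remedies are common. Risk-sensitive reinforcement learning (RSRL) minimizes an exponential moment of the cumulative cost (Howard and Matheson, 1972). Robust adversarial reinforcement learning (RARL) trains against an adversary who pushes the state (Pinto et al., 2017).

Y. Zhang et al. (2021) connect the two. They dualize the exponential utility, restrict the resulting adversary to shifts of the Gaussian mean, and solve the game by a nested actor-critic method. Their guarantee holds in the linear-quadratic (LQ) setting, when a generalized algebraic Riccati equation (GARE) is solvable. They offer this setting as a guide to more general ones.

We ask how far the guide reaches. Suppose that the cost ceases to be quadratic, for example because we add a penalty for leaving a safe set. The optimal policy is then no longer linear, and one shift per step no longer reproduces the exponential utility. Plain simulation does not help, because the relative variance of the exponentiated cost can grow exponentially in the dimension and the horizon. We show that the LQ game nevertheless decides what can be computed.

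**Main Contribution.** We consider all strongly convex costs whose Hessian is bounded by the cost matrix of an LQ game, and prove three results.

1. When the GARE is solvable with a margin, RSRL is exactly a game against a mean-shift adversary who may revise the shift during each step. This game and the RARL game are strongly monotone, uniformly in the dimension and the horizon (§3).
2. In the same regime, a multilevel descent-ascent method solves both problems in polynomial time for fixed conditioning. It competes with all history-dependent policies (Theorem 5.1).
3. For every stabilizable system strictly beyond the Riccati threshold in which the action affects the state, both problems are intractable on products of that system (Theorem 5.2).

To our knowledge, this is the first sharp computational threshold for risk-sensitive control.

**Related Work.** The link between exponential utility, LQ games and $\mathcal H_\infty$ control is classical (Jacobson, 1973; Glover and Doyle, 1988; Whittle, 1990). Policy optimization for these problems is analyzed by Y. Zhang et al. (2021), K. Zhang et al. (2021) and Cui et al. (2022), all for quadratic costs. Beyond such costs, Roulet et al. (2019) prove convergence to stationary points. Dvijotham and Todorov (2011) treat problems whose control cost is matched to the noise. Hajar et al. (2025) characterize deterministic $\mathcal H_\infty$ control with convex costs by a functional Riccati equation. For general finite MDPs, learning with exponential utility has a cost exponential in the risk parameter times the horizon (Fei et al., 2020).

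The closest algorithmic work concerns expected costs. Zhang and Jaillet (2025) run descent-ascent over adapted processes and evaluate the iterates only where needed. Their horizon-free bound per stage for general convex-concave problems is $\exp(O(\varepsilon^{-2}))$. Beck et al. (2023) obtain polynomial time for discounted problems with finitely many actions, using the multilevel Picard method of E et al. (2019). We borrow both ideas. Neither applies directly here, and our task is to show that the required contraction exists all the way up to the threshold.

Our game uses the formula of Boué and Dupuis (1998) and the Föllmer drift (Lehec, 2013). Barashkov and Gubinelli (2023) exploit convexity of the same functional in field theory, and Grüne et al. (2020) use exponential weights in optimal control. Our lower bounds combine a near-critical Riccati recursion with two standard devices, a hidden direction (Nemirovski and Yudin, 1983) and copositivity testing (Murty and Kabadi, 1987). The nearest analogue of the transition is the spectral threshold for sampling Ising models (Eldan et al., 2022; Galanis et al., 2024), where there is no controller.

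**Notation.** We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm of a matrix, and $\|x\|_P^2=x^\top Px$. For $\kappa\ge2$, $\mathrm{poly}(\kappa)$ denotes $\kappa^{c}$ for an absolute constant $c$ that may change between occurrences.

## 2 Background

### 2.1 RSRL and RARL

The state $x_t\in\mathbb R^d$ and the action $u_t\in\mathbb R^m$ satisfy
$$x_{t+1}=Ax_t+Bu_t+Dw_t,\qquad x_0=x, \tag{2.1}$$
where the $w_t$ are independent standard Gaussian vectors and $(A,B)$ is stabilizable. A policy $\pi$ may be randomized and history-dependent.

**RSRL.** For $\beta>0$, let $\mathbb E_\beta[Y]=\beta^{-1}\log\mathbb Ee^{\beta Y}$. The objective is $J_H(\pi;x)=\mathbb E_\beta[\sum_{t<H}c_t(x_t,u_t)]$.

**RARL.** An adversary sees the history and $u_t$, but not $w_t$, and adds $Cv_t$ to the right-hand side of (2.1). The objective is
$$J_H(\pi;x)=\sup_v\mathbb E\sum_{t<H}\big(c_t(x_t,u_t)-|v_t|^2/2\big),$$
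where $v$ is square-integrable. A general penalty matrix can be absorbed into $C$.

To treat both problems together, we set $C=\sqrt\beta D$ in RSRL, and we set $\beta=0$ and $\mathbb E_0=\mathbb E$ in RARL. The average cost is $\limsup_H J_H/H$. Define
$$\mathcal RV(y)=\begin{cases}\mathbb E_\beta[V(y+Dw)]&\text{in RSRL},\\ \sup_v\{\mathbb EV(y+Cv+Dw)-|v|^2/2\}&\text{in RARL}.\end{cases}$$
The Bellman recursion starts from $V_H=0$ and reads
$$\mathcal Q_t(x,u)=c_t(x,u)+\mathcal RV_{t+1}(Ax+Bu),\qquad V_t(x)=\min_u\mathcal Q_t(x,u).$$
Let $u_t^*(x)$ be the minimizer and let $\mathrm{Adv}_t=\mathcal Q_t-V_t$. Backward induction gives
$$V_0(x)+\mathbb E_\beta[\mathrm{Adv}_0(x,u_0)]\le J_H(\pi;x)\le V_0(x)+H\varepsilon. \tag{2.2}$$
The first inequality holds for every policy. The second holds for every Markov policy with $\mathbb E_\beta[\mathrm{Adv}_t]\le\varepsilon$ at all times and states.

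With $C=\sqrt\beta D$ and quadratic $V$, the two versions of $\mathcal RV$ differ by a constant. For general $V$ the appropriate substitute is the Boué–Dupuis formula (Boué and Dupuis, 1998; Lehec, 2013). If $f$ is measurable and bounded below and $W$ is a standard Brownian motion, then
$$\mathbb E_\beta[f(DW_1)]=\sup_v\mathbb E\Big[f\Big(DW_1+C\int_0^1v_s\,ds\Big)-\frac12\int_0^1|v_s|^2ds\Big], \tag{2.3}$$
where $v$ ranges over square-integrable progressively measurable processes.

### 2.2 Linear-Convex Setting

Fix $Q,R\succ0$. Let $\mathcal C(\kappa)$ be the class of costs with
$$\kappa^{-1}I\preceq\nabla^2c\preceq\mathrm{diag}(Q,R).$$
This means that $c-|(x,u)|^2/(2\kappa)$ and $(\|x\|_Q^2+\|u\|_R^2)/2-c$ are both convex. Examples include quadratics plus Huber penalties, softplus penalties, or squared distances to convex sets.

An algorithm accesses $c_t$ through an oracle that returns its value and gradient at a point. Upper bounds on time count real arithmetic operations and random samples. We write
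$$\Delta(x)=|x|+|D|+g_0,$$
where $g_0$ is a known bound on all $|\nabla c_t(0)|$.

### 2.3 Zero-Sum LQ Game

Let $\gamma_*$ be the infimum of the $\gamma>0$ for which some $K$ and $P\succ0$ satisfy
$$\|(A-BK)x+Cv\|_P^2+\|x\|_Q^2+\|Kx\|_R^2\le\|x\|_P^2+\gamma^2|v|^2\quad\text{for all }x,v. \tag{2.4}$$
This is the optimal state-feedback $\mathcal H_\infty$ level. It is also the infimum of the $\gamma$ for which the GARE with penalty $\gamma^2I$ has a solution $P\succ0$ with $C^\top PC\prec\gamma^2I$ (Başar and Bernhard, 2008). Up to the boundary case, $\gamma_*<1$ is therefore the solvability condition in Assumption 4.1 of Y. Zhang et al. (2021). Our proofs use only (2.4).

In RSRL we have $\gamma_*^2=\beta/\beta_*$, where $\beta_*$ is the breakdown point of Whittle (1990). Beyond it, the average cost of the LQ problem is infinite.

## 3 An Exact Mean-Shift Game

In §3 and §4 we work under the following assumption, which quantifies $\gamma_*<1$.

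**Assumption 3.1.** For some $\kappa\ge2$, all $c_t$ belong to $\mathcal C(\kappa)$, a pair $(K,P)$ satisfies (2.4) with $\gamma^2=1-1/\kappa$, and $\|P\|,\|R\|,\|B\|\le\kappa$. The gain $K$ is known.

The gain can be obtained by solving the LQ game. Let $F=A-BK$ and $r=1-1/(4\kappa^2)$. Taking $v=0$ and $x=0$ in (2.4) gives $P\succeq Q\succeq I/\kappa$ and
$$F^\top PF\preceq(1-\kappa^{-2})P,\quad C^\top PC\preceq(1-\kappa^{-1})I,\quad \|K\|,\|C\|\le\kappa,\quad\|F^i\|\le\kappa r^i. \tag{3.1}$$

Call $V$ *admissible* if $V$ and $\|\cdot\|_P^2/2-V$ are both convex. The LQ game bounds the curvature of all value functions.

**Lemma 3.2 (Curvature).** Let $V$ be admissible and $c\in\mathcal C(\kappa)$. Then $\mathcal RV$ is finite and convex, with $\kappa^2$-Lipschitz gradient. In RSRL the same holds for $\mathcal R_\tau V(y)=\mathbb E_\beta[V(y+\sqrt\tau Dw)]$ and all $\tau\in[0,1]$. Moreover, $x\mapsto\min_u\{c(x,u)+\mathcal RV(Ax+Bu)\}$ is admissible.

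*Proof.* See §B.1. □

Hence every $V_t$ is admissible. Every $\mathcal Q_t$ is $\kappa^{-1}$-strongly convex with $\mathrm{poly}(\kappa)$-Lipschitz gradient, and $u_t^*$ is Lipschitz.

We now write $w_t=W_{t+1}-W_t$ for a Brownian motion $W$ with filtration $(\mathcal F_s)$. Let $\iota(s)=s$ in RSRL and $\iota(s)=\lfloor s\rfloor$ in RARL. The agent chooses $\mathcal F_t$-measurable vectors $a_t$ for $0\le t<H$. The adversary chooses a progressively measurable process $(v_s)_{0\le s<H}$ such that $v_s$ is $\mathcal F_{\iota(s)}$-measurable. The pairs $z=(a,v)$ form a Hilbert space with
$$\|z\|^2=\mathbb E\sum_t|a_t|^2+\mathbb E\int_0^H|v_s|^2ds.$$
The dynamics and the payoff are
$$u_t=a_t-Kx_t,\qquad x_{t+1}=Fx_t+Ba_t+C\int_t^{t+1}v_s\,ds+Dw_t,$$
$$\mathcal L(z)=\mathbb E\sum_{t<H}c_t(x_t,u_t)-\frac12\mathbb E\int_0^H|v_s|^2ds.$$
Thus RSRL and RARL differ only in what the adversary sees within a step.

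The process $(x_t,u_t)_{t<H}$ equals $y^0+\mathcal Tz$, where $y^0$ is the trajectory for $z=0$ and
$$(\mathcal Tz)_t=\binom0{a_t}+\binom I{-K}\sum_{i=0}^{t-1}F^i\Big(Ba_{t-1-i}+C\int_{t-1-i}^{t-i}v_s\,ds\Big). \tag{3.2}$$
For an adapted process $g=(g^x,g^u)$, define $p_t=\sum_{j=t}^{H-1}(F^\top)^{j-t}(g_j^x-K^\top g_j^u)$. The adjoint of $\mathcal T$ has components
$$(\mathcal T^*g)^a_t=g_t^u+B^\top\mathbb E[p_{t+1}|\mathcal F_t],\qquad(\mathcal T^*g)^v_s=C^\top\mathbb E[p_{\lfloor s\rfloor+1}|\mathcal F_{\iota(s)}]. \tag{3.3}$$
With $\mathcal J(a,v)=(a,-v)$, the descent-ascent field is
$$\mathcal G(z)=(\nabla_a\mathcal L,-\nabla_v\mathcal L)=\mathcal J\mathcal T^*\nabla c(y^0+\mathcal Tz)+(0,v).$$

Let $E_\alpha$ multiply the part of a process at times in $[t,t+1)$ by $e^{-\alpha t}$, and set $\|z\|_\alpha=\|E_\alpha z\|$. These weights serve only the analysis. The objective remains undiscounted.

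**Proposition 3.3 (Strong Monotonicity).** There is $\alpha_0=1/\mathrm{poly}(\kappa)\le(1-r)/4$ such that the following holds for all $H$ and $\alpha\in[0,\alpha_0]$. The maps $\mathcal T,\mathcal T^*,\mathcal G$ are $\mathrm{poly}(\kappa)$-Lipschitz in $\|\cdot\|_\alpha$, and
$$\langle\mathcal G(z)-\mathcal G(z'),z-z'\rangle_\alpha\ge\mu\|z-z'\|_\alpha^2,\qquad\mu=1/(4\kappa^3).$$

*Proof.* See §B.2. □

**Theorem 3.4 (Exact Equivalence).** The game $\mathcal L$ has a unique Nash equilibrium $z^*=(a^*,v^*)$, which is the zero of $\mathcal G$. Its value is $V_0(x)$, and its trajectory satisfies $u_t=u_t^*(x_t)$. For $g=\nabla c(y^0+\mathcal Tz^*)$ and $\alpha\in[\alpha_0/2,\alpha_0]$,
$$u_0^*(x)=a_0^*-Kx,\qquad\nabla V_0(x)=\mathbb Ep_0, \tag{3.4}$$
$$\|\nabla c(y^0)\|_\alpha+\|z^*\|_\alpha+\|g\|_\alpha\le\mathrm{poly}(\kappa)\Delta(x). \tag{3.5}$$

*Proof.* See §B.3. □

Simultaneous descent-ascent on $\mathcal L$ therefore converges linearly from every starting point, with no projection or nesting. Its iterates are stochastic processes, so it remains to evaluate them.

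## 4 Multilevel Descent-Ascent

Fix $\alpha=\alpha_0$ and a stepsize $\eta$. We keep a separate variable $y$ for $\mathcal Tz$ and write $\xi=(y,z)$. One descent-ascent step is $\xi\mapsto\Lambda\mathcal N(\xi)$, where
$$\mathcal N(y,z)=(\nabla c(y^0+y),z),\qquad\Lambda(g,z)=(\mathcal Tz^+,z^+),$$
$$z^+=z-\eta\big(\mathcal J\mathcal T^*g+(0,v)\big).$$
The map $\Lambda$ is linear, and $\xi^*=(\mathcal Tz^*,z^*)$ is a fixed point of $\Lambda\mathcal N$.

A *site* $\omega$ consists of a type ($y$, $a$ or $v$), a time $s$, and the portion of the path of $W$ on which that coordinate may depend. We equip sites with counting measure in time for $y$ and $a$, and Lebesgue measure for $v$, multiplied by $e^{-2\alpha\lfloor s\rfloor}$ and by Wiener measure. Then $\xi$ is a function on sites and $\|\xi\|_\alpha$ is its $L^2$ norm. The site $\omega_0$ of $a_0$ is an atom of mass one. The map $\mathcal N$ acts site by site, through $\kappa$-Lipschitz maps $\mathcal N_\omega$ that need at most one oracle call.

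**Lemma 4.1 (Sampler).** Let $\eta\le1$. From a site $\omega$ one can draw a site $\omega'$ and a matrix $G$ such that, for all square-integrable $\xi$ and scalar $\varphi$,
$$(\Lambda\xi)(\omega)=\mathbb E[G\xi(\omega')],\qquad\int\mathbb E[\|G\|^2\varphi(\omega')^2]\,d\omega\le\mathrm{poly}(\kappa)\int\varphi^2d\omega. \tag{4.1}$$

*Proof.* See §C.1. □

Algorithm 1 writes the $l$-th iterate as a telescoping sum and spends few samples on the late terms, which are small.

> **Algorithm 1** Multilevel Descent-Ascent for RSRL and RARL
>
> **Input:** state $x$, horizon $H$, stepsize $\eta$, branching number $M$, depth $k$.
>
> **Procedure** $\widehat\xi_l(\omega)$, using fresh randomness in every call:
> 1. If $l=0$, return $0$.
> 2. For $j=0,\dots,l-1$, draw $M^{l-j}$ independent pairs $(\omega',G)$ by Lemma 4.1 and average
> $$G\big[\mathcal N_{\omega'}(\widehat\xi_j(\omega'))-\mathbb 1_{j\ge1}\,\mathcal N_{\omega'}(\widehat\xi_{j-1}(\omega'))\big].$$
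> 3. Return the sum of the $l$ averages.
>
> **Output:** $\widehat u=\widehat\xi_k(\omega_0)-Kx$.

The algorithm never exponentiates a cost or forms a likelihood ratio between trajectory laws.

**Proposition 4.2 (Convergence of Algorithm 1).** For suitable $1/\eta,M\le\mathrm{poly}(\kappa)$ and $k\le\mathrm{poly}(\kappa)\log(2+\Delta(x)/\varepsilon)$, the output satisfies $\mathbb E|\widehat u-u_0^*(x)|^2\le\varepsilon^2$. The algorithm makes at most $(2+\Delta(x)/\varepsilon)^{\mathrm{poly}(\kappa)}$ oracle calls. Its expected time is polynomial in this bound and the dimensions.

*Proof.* See §C.2. □

## 5 Main Results

Both theorems apply to RSRL and to RARL.

**Theorem 5.1 (Tractability Below the Threshold).** Suppose that Assumption 3.1 holds, and let $\varepsilon>0$.

(i) For every $H$, there is a randomized Markov policy $\widehat\pi$ such that $J_H(\widehat\pi;x)\le\inf_\pi J_H(\pi;x)+H\varepsilon$ for all $x$.

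(ii) If $c_t=c$ for all $t$, there is a randomized stationary policy whose average cost is within $\varepsilon$ of the infimum over all policies.

In both cases, the action at state $x$ is generated with at most
$$N=\big(1+\beta\Delta(x)^2\big)\big(2+\Delta(x)^2/\varepsilon\big)^{\mathrm{poly}(\kappa)}$$
oracle calls, in expected time polynomial in $N$ and the dimensions.

(iii) The same guarantees hold for unknown $A$ and $B$, given $(d+m)^2(1+|D|^2)N$ calls per action to a simulator that samples (2.1) at any $(x,u)$.

*Proof.* See §A.1. □

For the converse, the *$n$-fold product* of a system has state $X\in\mathbb R^{d\times n}$ and action $U\in\mathbb R^{m\times n}$. Each column follows the given dynamics with its own noise and disturbance. The bounding quadratic is $\mathrm{Tr}(X^\top QX+U^\top RU)/2$, and costs may couple the columns. The GARE decouples, so $\gamma_*$ does not depend on $n$.

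**Theorem 5.2 (Hardness Above the Threshold).** Fix any system with $B\ne0$ and $\gamma_*>1$. There are constants $\kappa,H,c>0$ such that the following holds for all large $n$. Consider the $n$-fold product with horizon $H$, initial state $0$, and costs $c_t\in\mathcal C(\kappa)$ with $\nabla c_t(0)=0$.

(i) For every randomized algorithm with at most $e^{cn}$ oracle calls, there is an instance with $0\le V_0(0)\le n^2/c$ on which the output $U$ satisfies
$$\mathbb P\big(\mathrm{Adv}_0(0,U)\ge cn^2\big)\ge1-e^{-cn}.$$

(ii) Let the system data be rational. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm returns $U$ with $\mathrm{Adv}_0(0,U)\le1$ with probability $2/3$. This holds even for explicit costs with polynomial-time computable gradients and finite optimal value.

*Proof.* See §A.2. □

By (2.2), a policy with a poor first action is a poor policy. The condition $B\neq0$ is necessary, since otherwise it is optimal to minimize the current cost.

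If $\gamma_*<1$, the product satisfies Assumption 3.1 with $\kappa$ independent of $n$, and $\Delta(0)=O(\sqrt n)$ when $g_0=0$. The two theorems thus combine as follows.

**Corollary 5.3 (Sharp Threshold).** Fix a system with $B\ne0$ and $\gamma_*\neq1$, and a sufficiently large $\kappa$. Consider the $n$-fold product with any finite horizon and costs in $\mathcal C(\kappa)$ with $\nabla c_t(0)=0$. The number of oracle calls needed to find, with probability $2/3$, an action with advantage at most one at the origin is
$$n^{O(1)}\ \text{ if }\gamma_*<1,\qquad e^{\Omega(n)}\ \text{ if }\gamma_*>1.$$
For RSRL, the transition occurs exactly at $\beta=\beta_*$.

## 6 Conclusion

For quadratic costs, the Riccati threshold separates finite values from infinite ones. For convex costs, we have shown that it separates polynomial from exponential complexity among problems with finite values. Below it, a mean-shift adversary represents the exponential utility exactly and leads to an efficient algorithm.

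The degree of our polynomial grows with $\kappa$, and we have not optimized it. The lower bound is for a fixed finite horizon. We do not treat $\gamma_*=1$ or nonlinear dynamics.

## A Proof of the Main Results

### A.1 Proof of Theorem 5.1

**Finite Horizon.** At time $t$, we apply Algorithm 1 to the remaining stages. Write $u^*=u_t^*(x)$ and $\Delta=\Delta(x)$. By Lemma 3.2, (3.4) and (3.5), there is $L=\mathrm{poly}(\kappa)$ with
$$\mathrm{Adv}_t(x,u)\le L|u-u^*|^2,\qquad|u^*|\le L\Delta.$$
Let $\varepsilon_1^2=\varepsilon/(18L)$ and $Y=4L^3\Delta^2$. By Proposition 4.2 and Markov's inequality, one run can be made $\varepsilon_1$-accurate with probability at least $7/8$. We use only the weaker bound $3/4$.

Make $N_0=\lceil8\beta Y+8\log(2+2Y/\varepsilon)\rceil$ independent runs. Select an output that lies within $2\varepsilon_1$ of more than half of the outputs, or any output if there is none. Project it onto the ball of radius $L\Delta$.

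By Hoeffding's inequality, the result is $3\varepsilon_1$-accurate except with probability $p\le e^{-N_0/8}$. Its advantage is at most $\varepsilon/2$ on this event, and is always at most $Y$. Since $pYe^{\beta Y}\le\varepsilon/2$, in RSRL we obtain
$$\mathbb Ee^{\beta\mathrm{Adv}_t}\le e^{\beta\varepsilon/2}+p(e^{\beta Y}-1)\le e^{\beta\varepsilon/2}+\beta\varepsilon/2\le e^{\beta\varepsilon}.$$
In RARL, $\mathbb E\,\mathrm{Adv}_t\le\varepsilon/2+pY\le\varepsilon$. Part (i) follows from (2.2).

**Average Cost.** Let $V^H$ and $u^H$ be the optimal value and first action for horizon $H$.

**Lemma A.1 (Horizon Truncation).** For $H'>H\ge1$,
$$|u^{H'}(x)-u^H(x)|+|\nabla V^{H'}(x)-\nabla V^H(x)|\le\mathrm{poly}(\kappa)\Delta(x)e^{-\alpha_0H/2}.$$

*Proof.* See §D.1. □

Thus $u^H\to u^\infty$ and $h^H:=V^H-V^H(0)\to h$ pointwise, with $|h^H(x)-h(x)|\le o(1)(1+|x|^2)$. The limit $h$ is admissible and $\kappa^{-1}$-strongly convex, so it is bounded below.

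Uniformly in $H$ we have $h^H(x)\le O(|x|)+\|x\|_P^2/2$. In RSRL, (3.1) and dominated convergence give $\mathcal Rh^H\to\mathcal Rh$ pointwise. The same holds in RARL, because the functions being maximized converge pointwise and are $\kappa^{-1}$-strongly concave in $v$.

By strong convexity in $u$, we may likewise pass to the limit in the minimum and the minimizer of
$$h^{H+1}(x)+V^{H+1}(0)-V^H(0)=\min_u\{c(x,u)+\mathcal Rh^H(Ax+Bu)\}.$$
Hence $V^{H+1}(0)-V^H(0)$ tends to a limit $J^*$, and
$$h(x)+J^*=\min_u\mathcal Q(x,u)=\mathcal Q(x,u^\infty(x)),$$
where $\mathcal Q(x,u)=c(x,u)+\mathcal Rh(Ax+Bu)$. Since $V^H(x)/H\to J^*$, every policy has average cost at least $J^*$.

By Lemma A.1, Algorithm 1 with $H=\lceil\mathrm{poly}(\kappa)\log(2+\Delta/\varepsilon_1)\rceil$ approximates $u^\infty(x)$. Lemma 3.2 applies to $h$, so the construction for part (i) gives a stationary policy with $\mathbb E_\beta[\mathcal Q(x,u)]\le h(x)+J^*+\varepsilon$. Backward induction from the nonnegative terminal cost $h-\min h$ yields
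$$J_T(\widehat\pi;x)\le T(J^*+\varepsilon)+h(x)-\min h.$$
This proves (ii).

**Unknown Dynamics.** Before each run, estimate the columns of $F$ and $B$ by averaging $N_1$ simulator outputs at each of the points $(e_i,-Ke_i)$ and $(0,e_j)$, where $e_i,e_j$ are coordinate vectors. The mean squared Frobenius error is $(d+m)|D|^2/N_1$. For $N_1>8(d+m)|D|^2/\varepsilon_2^2$, the error is therefore at most $\varepsilon_2$ with probability at least $7/8$.

Work on this event, take $\varepsilon_2\le1/\mathrm{poly}(\kappa)$, and mark estimated quantities by a tilde. The first inequality in (3.1) shows that $\widetilde F$ contracts $\|\cdot\|_P$ by the factor $r$. Hence $\|\widetilde F^i\|\le\kappa r^i$ and $\|\widetilde F^i-F^i\|\le i\kappa^2r^{i-1}\varepsilon_2$. In the weighted norm, $\mathcal T$ and $\mathcal T^*$ change by at most $\mathrm{poly}(\kappa)\varepsilon_2$, and $y^0$ changes by at most $\mathrm{poly}(\kappa)\varepsilon_2\Delta$.

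By (B.1) below, $\widetilde{\mathcal G}$ is still $\mu/2$-strongly monotone. By (3.5), $\|\widetilde{\mathcal G}(z^*)\|_{\alpha_0}\le\mathrm{poly}(\kappa)\varepsilon_2\Delta$. The zero of $\widetilde{\mathcal G}$ is thus within $\mathrm{poly}(\kappa)\varepsilon_2\Delta$ of $z^*$. The proofs in §C apply to $\widetilde{\mathcal G}$ and show that Algorithm 1 approximates this zero. With $\varepsilon_2^{-1}=\mathrm{poly}(\kappa)(1+\Delta/\varepsilon_1)$, each run is $\varepsilon_1$-accurate with probability at least $3/4$. This proves (iii). □

### A.2 Proof of Theorem 5.2

We tune a quadratic cost until the LQ game is about to break down. The adversary can then move the state a long way at little net cost, so a weakly curved extra term makes its problem nonconcave. All implicit constants depend only on the fixed system.

For $\lambda>0$, set $P_0=0$. As long as $C^\top P_iC\prec I$, define $P_{i+1}=P_{i+1}(\lambda)$ by
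$$\|x\|_{P_{i+1}}^2=\min_u\max_v\big\{\lambda\|x\|_Q^2+\lambda\|u\|_R^2+\|Ax+Bu+Cv\|_{P_i}^2-|v|^2\big\}. \tag{A.1}$$

**Lemma A.2 (Near-Critical Game).** If $\gamma_*>1$, there are $\lambda_1<1$ and $j\ge1$ with the following property. For every $L$, there is a rational $\lambda\in(0,\lambda_1)$ such that $C^\top P_iC\prec I$ for all $i\le j$, and $\Gamma=C(I-C^\top P_jC)^{-1}C^\top$ satisfies $\|\Gamma\|>L$.

*Proof.* See §D.2. □

Fix a rational $\zeta>0$ with $4\zeta I\preceq(1-\lambda_1)Q$, and apply the lemma with $L=1/\zeta$. Let $T=(I+\Gamma P_j)B$. The eigenvalues of $\Gamma P_j$ are nonnegative and $B\ne0$, so $T\ne0$. We can therefore choose a rational unit vector $e$ with
$$\sigma^2:=e^\top\Gamma e>1/\zeta,\qquad T^\top e\ne0.$$
Set $\chi=(\sigma^2-1/\zeta)/2>0$ and $H=j+1$. Our instances are
$$c_t(X,U)=\frac\lambda2\mathrm{Tr}(X^\top QX+U^\top RU)+\mathbb 1_{t=1}\,h(X),$$
where $h\ge0$ is $L_h$-Lipschitz. The upper curvature bound holds whenever $\nabla^2h\preceq4\zeta I$.

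**Reduction to One Step.** On quadratics, both versions of $\mathcal R$ agree, up to a constant, with the noiseless maximization over $v$. Since $h$ does not depend on $U$,
$$V_1(X)=\tfrac12\mathrm{Tr}(X^\top P_jX)+h(X)+\text{const}.$$
Let $\widetilde C=C(I-C^\top P_jC)^{-1/2}$, so that $\widetilde C\widetilde C^\top=\Gamma$. Completing the square in the disturbance, or in the Gaussian integral, gives
$$\mathcal Q_0(0,U)=\text{const}+q(U)+\widetilde{\mathcal R}h(TU).$$
Here the constant is $O(n)$, and
$$q(U)=\tfrac12\mathrm{Tr}\,U^\top\big(\lambda R+B^\top(P_j+P_j\Gamma P_j)B\big)U=\Theta(|U|^2).$$
The operator $\widetilde{\mathcal R}$ is $\mathcal R$ with $C$ replaced by $\widetilde C$ and, in RSRL, $D$ replaced by $\widetilde C/\sqrt\beta$. Define its noiseless version
$$G(U)=\sup_\Xi\big\{h(TU+\widetilde C\Xi)-|\Xi|^2/2\big\}.$$
Removing the noise changes the expectation of $h$ by $O(L_h\sqrt n)$. Hence, uniformly in $U$,
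$$\mathcal Q_0(0,U)=\text{const}+q(U)+G(U)+O(L_h\sqrt n). \tag{A.2}$$
In RARL this is immediate. In RSRL it follows from (2.3), using constant drifts for the lower bound and $|\int_0^1v|^2\le\int_0^1|v|^2$ for the upper bound. In particular, the optimal value is finite.

**Proof of (i).** Let $\phi(s)=\max_{0\le y\le n}\{ys-y^2/(2\zeta)\}$. This function vanishes for $s\le0$, and satisfies $\phi'(s)=\min\{\zeta s_+,n\}$ and $0\le\phi''\le\zeta$. For a unit vector $\theta\in\mathbb R^n$ and a small constant $\delta\in(0,1)$, let
$$h_\theta(X)=\phi\big(e^\top X\theta-\delta|X|\big).$$
Then $h_\theta$ is continuously differentiable and $2n$-Lipschitz, with $\nabla h_\theta(0)=0$.

The argument of $\phi$ is at most $|X|$. Its gradient has norm at most $2$, and its Hessian lies between $-\delta I/|X|$ and $0$. Hence $-\delta\zeta I\preceq\nabla^2h_\theta\preceq4\zeta I$. For small $\delta$, all costs belong to $\mathcal C(\kappa)$ with $\kappa$ independent of $n$.

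An agent who knows $\theta$ can hedge. Since $h_\theta(X)\le\phi(e^\top X\theta)$, maximizing over $\Xi$ first gives
$$G(U)\le\max_{0\le y\le n}\{y\,e^\top TU\theta+\chi y^2\}=\max\{0,\ n\,e^\top TU\theta+\chi n^2\}.$$
Take $U=-sn\,T^\top e\,\theta^\top$ for a small constant $s>0$. Then
$$q(U)+G(U)\le\big(\chi-s|T^\top e|^2+O(s^2)\big)n^2\le(\chi-3c')n^2,$$
where $c'>0$ does not depend on $\delta$. In particular, $V_0(0)=O(n^2)$.

Now suppose that $|U\theta|\le\delta|U|$. The choices $y=n$ and $\Xi=n\widetilde C^\top e\,\theta^\top$ give
$$G(U)\ge\chi n^2-2\delta n\|T\|\,|U|-\delta n^2\|\Gamma\|.$$
Since $q(U)=\Omega(|U|^2)$, for small enough $\delta$ we get
$$q(U)+G(U)\ge(\chi-O(\delta))n^2\ge(\chi-c')n^2.$$
The error in (A.2) is $O(n^{3/2})$. For large $n$, we conclude that
$$|U\theta|\le\delta|U|\quad\Longrightarrow\quad\mathrm{Adv}_0(0,U)\ge c'n^2. \tag{A.3}$$

Draw $\theta$ uniformly from the sphere, and run the algorithm on the instance $h=0$. Its queries and output are independent of $\theta$. The spherical cap bound, applied to each row, gives
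$$\mathbb P(|X\theta|>\delta|X|)\le2d\,e^{-n\delta^2/2}$$
for a fixed $X$, and similarly for $U$. Suppose that there are at most $e^{n\delta^2/4}$ queries. With probability $1-e^{-\Omega(n)}$, every query satisfies $|X\theta|\le\delta|X|$ and the output satisfies $|U\theta|\le\delta|U|$.

On this event, $h_\theta$ and its gradient vanish at every query. The run on $h_\theta$ is then identical, and (A.3) applies. Averaging over $\theta$ yields a fixed instance, which proves (i).

**Proof of (ii).** Take a graph on $n$ vertices with adjacency matrix $\mathsf A$, and an integer $k\ge1$. Let $Z=\mathsf A-(1-1/k)\mathbf 1\mathbf 1^\top$. By Motzkin and Straus (1965), the maximum of $y^\top\mathsf Ay$ on the simplex is $1-1/k_0$, where $k_0$ is the clique number. If $k_0\le k$, then $y^\top Zy\le0$ for all $y\ge0$. If $k_0>k$, the indicator of a $(k+1)$-clique has $y^\top Zy=(k+1)/k\ge1$.

Set $b=n^5$ and $\tau=2\chi/n$. Since $\|Z\|\le n$, we have $\sigma^2I-\tau Z\succeq I/\zeta$. Define
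$$h(X)=\max_{y\in[0,b]^n}\big\{e^\top Xy-\tfrac12y^\top(\sigma^2I-\tau Z)y\big\}.$$
This function is nonnegative and $b\sqrt n$-Lipschitz, with $0\preceq\nabla^2h\preceq\zeta I$ and $\nabla h(0)=0$. Its value and gradient come from a convex quadratic program, which can be solved exactly in polynomial time (Kozlov et al., 1980). Maximizing over $\Xi$ first gives
$$G(U)=\max_{y\in[0,b]^n}\big\{e^\top TUy+\tfrac\tau2y^\top Zy\big\}.$$
The error in (A.2) is $O(bn)$.

If $k_0\le k$, then $G\ge0=G(0)$. An action with advantage at most one has $q(U)=O(bn)$, so $|U|=O(n^3)$.

If $k_0>k$, then $G(0)\ge\tau b^2/2$. Since $y^\top Zy\le(\mathbf 1^\top y)^2$, every feasible $y$ with $\frac\tau2y^\top Zy\ge G(0)/2$ satisfies $\mathbf 1^\top y\ge b/2$. For $U'=-(sb/n)\,T^\top e\,\mathbf 1^\top$, it follows that
$$G(U')\le G(0)-\frac{b^2}{2n}\min\{\chi,\ s|T^\top e|^2\},\qquad q(U')=O(s^2b^2/n).$$
A small constant $s$ gives $\min(q+G)\le G(0)-\Omega(b^2/n)$. The function $G$ is $O(b\sqrt n)$-Lipschitz and $q\ge0$. Hence an action with advantage at most one satisfies $|U|=\Omega(bn^{-3/2})=\Omega(n^{7/2})$.

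For large $n$, the norm of such an action therefore decides the clique problem. □

## B Analysis of the Mean-Shift Game

### B.1 Proof of Lemma 3.2

In RSRL, for $\tau\in(0,1]$,
$$\mathcal R_\tau V(y)=\beta^{-1}\log\int\exp\Big(\beta\Big[V(y+Cv)-\frac{|v|^2}{2\tau}\Big]\Big)dv+\text{const}.$$
In RARL, $\mathcal RV(y)=\max_v\{\bar V(y+Cv)-|v|^2/2\}$, where $\bar V=\mathbb EV(\cdot+Dw)$ is admissible. By (3.1), the exponent and the maximand are strongly concave in $v$, so both functions are finite. They are convex in $y$, by Hölder's inequality and as a supremum of convex functions, respectively.

Both ways of eliminating $v$ preserve concavity. For the maximum this is elementary. For the integral it is the theorem of Prékopa (1973): if $f(y,v)$ is jointly concave, then $\log\int e^{f(y,v)}dv$ is concave in $y$.

By (3.1),
$$\|y+Cv\|_P^2\le\kappa\|y\|_P^2+\frac{\|Cv\|_P^2}{1-1/\kappa}\le\kappa^2|y|^2+|v|^2.$$
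Thus $V(y+Cv)-|v|^2/(2\tau)-\kappa^2|y|^2/2$ is the sum of a concave function and a nonpositive quadratic form. It is jointly concave, and the same holds with $\bar V$. Hence $\mathcal R_\tau V-\kappa^2|\cdot|^2/2$ and $\mathcal RV-\kappa^2|\cdot|^2/2$ are concave. Together with convexity, this gives a $\kappa^2$-Lipschitz gradient. The case $\tau=0$ is immediate.

In the same way, (2.4) shows that for each fixed $a$,
$$c(x,a-Kx)+V(Fx+Ba+Cv)-|v|^2/2-\|x\|_P^2/2$$
is jointly concave in $(x,v)$. Eliminating $v$ and taking the infimum over $a$ preserve concavity in $x$. The minimum in the lemma is also finite and convex, being a partial minimum of a strongly convex function. So it is admissible. □

### B.2 Proof of Proposition 3.3

Let $\mathcal T_\alpha=E_\alpha\mathcal TE_{-\alpha}$. It is obtained from (3.2) by multiplying $F^i$ by $e^{-\alpha(i+1)}$. By (3.1) and Young's convolution inequality, for $|\alpha|\le(1-r)/4$,
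$$\|\mathcal T_\alpha\|\le\mathrm{poly}(\kappa),\qquad\|\mathcal T_\alpha-\mathcal T\|\le\mathrm{poly}(\kappa)|\alpha|.$$
Since $E_\alpha\mathcal T^*E_{-\alpha}=\mathcal T_{-\alpha}^*$, the Lipschitz bounds follow.

For monotonicity we may assume that each $c_t$ is twice continuously differentiable. Indeed, mollification preserves $\mathcal C(\kappa)$ and approximates gradients uniformly. Then
$$\nabla c(y^0+\mathcal Tz)-\nabla c(y^0+\mathcal Tz')=\mathbf H\mathcal T(z-z')$$
for an adapted process of symmetric matrices with $\kappa^{-1}I\preceq\mathbf H_t\preceq\mathrm{diag}(Q,R)$. Let $\psi=E_\alpha(z-z')$, and split it as $\psi^a+\psi^v$ into the parts of the two players. Since $\mathbf H$ commutes with $E_\alpha$,
$$\langle\mathcal G(z)-\mathcal G(z'),z-z'\rangle_\alpha=\langle\mathbf H\mathcal T_\alpha\psi,\mathcal T_{-\alpha}\mathcal J\psi\rangle+\|\psi^v\|^2. \tag{B.1}$$
Replacing $\mathcal T_{\pm\alpha}$ by $\mathcal T$ changes this by at most $\mathrm{poly}(\kappa)\alpha\|\psi\|^2$. After the replacement, the cross terms cancel by symmetry of $\mathbf H$, leaving
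$$\langle\mathbf H\mathcal T\psi^a,\mathcal T\psi^a\rangle-\langle\mathbf H\mathcal T\psi^v,\mathcal T\psi^v\rangle+\|\psi^v\|^2.$$

For the trajectory $(x,u)=\mathcal T\psi^a$, we have $\psi^a_t=u_t+Kx_t$. Hence the first term is at least $\|\psi^a\|^2/(\kappa(1+\kappa^2))$.

The trajectory $(x,u)=\mathcal T\psi^v$ has $x_0=0$ and $u_t=-Kx_t$. Summing (2.4) along each path gives
$$\sum_t\big(\|x_t\|_Q^2+\|u_t\|_R^2\big)\le(1-\kappa^{-1})\sum_t\Big|\int_t^{t+1}\psi_s^v\,ds\Big|^2\le(1-\kappa^{-1})\int_0^H|\psi_s^v|^2ds.$$
Hence the last two terms sum to at least $\|\psi^v\|^2/\kappa$.

The total is at least $\|\psi\|^2/(2\kappa^3)$. Choosing $\alpha_0=1/\mathrm{poly}(\kappa)$ small enough completes the proof. □

### B.3 Proof of Theorem 3.4

By Proposition 3.3, $\mathcal L$ is strongly convex in $a$ and strongly concave in $v$, and $\mathcal G$ has at most one zero. It suffices to construct a zero with the stated properties.

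Let $u_t=u_t^*(x_t)$ and $m_t=Ax_t+Bu_t$, and abbreviate $V=V_{t+1}$. We construct $v$ on $[t,t+1)$ so that
$$\begin{aligned}v_s&=C^\top\mathbb E[\nabla V(x_{t+1})|\mathcal F_{\iota(s)}],\\ \nabla\mathcal RV(m_t)&=\mathbb E[\nabla V(x_{t+1})|\mathcal F_t],\\ \mathcal RV(m_t)&=\mathbb E\Big[V(x_{t+1})-\frac12\int_t^{t+1}|v_s|^2ds\,\Big|\,\mathcal F_t\Big].\end{aligned} \tag{B.2}$$

In RARL, take $v$ constant and equal to the maximizer in $\mathcal RV(m_t)$. The three identities are the first-order condition, the envelope theorem, and the definition of $\mathcal R$.

In RSRL, condition on $\mathcal F_t$ and shift time to $[0,1]$. Let $\Phi_s=\mathcal R_{1-s}V$. By Lemma 3.2, the gradients $\nabla\Phi_s$ are uniformly Lipschitz. They are uniformly bounded at the origin, because $\Phi_s$ is convex and $V\le\Phi_s\le\mathcal RV$ by Jensen's inequality. Hence
$$dY_s=Cv_s\,ds+D\,dW_s,\qquad v_s=C^\top\nabla\Phi_s(Y_s),\qquad Y_0=m_t \tag{B.3}$$
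has a unique square-integrable strong solution. We use this $v$, so that $x_{t+1}=Y_1$.

To identify its law, let $Y_s^0=m_t+DW_s$ and $Z_s=\exp(\beta\Phi_s(Y^0_s)-\beta\Phi_0(m_t))$. Then $Z_s=\mathbb E[Z_1|\mathcal F_s]$, and Itô's formula gives $dZ_s=\beta Z_s\nabla\Phi_s(Y_s^0)^\top D\,dW_s$. Let $d\widetilde{\mathbb P}=Z_1d\mathbb P$. Since $CC^\top=\beta DD^\top$, Girsanov's theorem shows that $Y^0$ solves (B.3) under $\widetilde{\mathbb P}$, driven by a Brownian motion $\widetilde W$. Differentiating under the expectation, which (3.1) permits, and solving the equation for $Z$ give
$$\nabla\Phi_s(Y_s^0)=\widetilde{\mathbb E}[\nabla V(Y_1^0)|\mathcal F_s],\qquad\log Z_1=\sqrt\beta\int_0^1v_s^\top d\widetilde W_s+\frac\beta2\int_0^1|v_s|^2ds.$$
Take the $\widetilde{\mathbb P}$-expectation of the second identity. Uniqueness in law for (B.3) then gives (B.2).

All feedback maps are Lipschitz, so the resulting $z^*$, with $a_t=u_t+Kx_t$, is square-integrable. Optimality of $u_t$ and the envelope theorem give
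$$0=g_t^u+B^\top\nabla\mathcal RV_{t+1}(m_t),\qquad\nabla V_t(x_t)=g_t^x-K^\top g_t^u+F^\top\nabla\mathcal RV_{t+1}(m_t).$$
By (B.2) and backward induction, $\nabla V_t(x_t)=\mathbb E[p_t|\mathcal F_t]$. Substituting into (3.3) shows that $\mathcal G(z^*)=0$, and (3.4) follows. The last identity of (B.2) telescopes to $\mathcal L(z^*)=V_0(x)$.

Finally, (3.1) gives $\mathbb E|\nabla c_t(y_t^0)|^2\le\mathrm{poly}(\kappa)\Delta(x)^2$ for every $t$. The weights $e^{-2\alpha t}$ sum to at most $\mathrm{poly}(\kappa)$. Strong monotonicity gives $\|z^*\|_\alpha\le\|\mathcal G(0)\|_\alpha/\mu$, and (3.5) follows. □

## C Analysis of Multilevel Descent-Ascent

### C.1 Proof of Lemma 4.1

Operators that have a sampler satisfying (4.1) are closed under a bounded number of sums and products. For a sum, choose one term by a fair coin and double its matrix. For a product, apply the samplers in turn and multiply their matrices. Terms that keep the time and the path unchanged have trivial samplers. It therefore suffices to treat the sums over powers of $F$ in (3.2) and (3.3).

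Draw a lag $i\ge0$ with probability $(1-r)r^i$.

- For (3.2), move back to period $t-1-i$. For the $v$-term, also draw a uniform time in that period. Restrict the path accordingly.
- For (3.3), move forward to time $\lfloor s\rfloor+1+i$, and extend the path with fresh Brownian increments.

Let $G$ be the coefficient of the selected term divided by $(1-r)r^i$. Set $G=0$ if the new time is outside $[0,H)$.

The estimate is unbiased, and $\|G\|\le\mathrm{poly}(\kappa)$ by (3.1). Restriction and extension preserve Wiener measure. For a fixed lag, the weight of $\omega$ is at most $e^{2\alpha(i+1)}$ times that of $\omega'$. Since $\alpha\le(1-r)/4$, we have $\mathbb Ee^{2\alpha(i+1)}\le8$. This proves (4.1). □

### C.2 Proof of Proposition 4.2

**Contraction.** Let $L_0=\mathrm{poly}(\kappa)$ bound the Lipschitz constants of $\mathcal G$ and of $y\mapsto\mathcal T^*\nabla c(y^0+y)$. Set $\eta=\mu/(2L_0^2)$ and $\rho=1-\mu^2/(4L_0^2)$. Proposition 3.3 gives
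$$\|z-\eta\mathcal G(z)-z^*\|_\alpha^2\le(1-2\eta\mu+\eta^2L_0^2)\|z-z^*\|_\alpha^2\le\rho^2\|z-z^*\|_\alpha^2.$$
Define $\|(y,z)\|_\diamond=\|z\|_\alpha+\|y-\mathcal Tz\|_\alpha$. This norm is equivalent to $\|\cdot\|_\alpha$ up to $\mathrm{poly}(\kappa)$. Since $\eta L_0\le\rho$,
$$\|\Lambda\mathcal N(\xi)-\xi^*\|_\diamond\le\rho\|z-z^*\|_\alpha+\eta L_0\|y-\mathcal Tz\|_\alpha\le\rho\|\xi-\xi^*\|_\diamond. \tag{C.1}$$

**Bias and Variance.** Let $\bar\xi_l(\omega)=\mathbb E\widehat\xi_l(\omega)$, with the site held fixed. Define
$$b_l=\|\bar\xi_l-\xi^*\|_\diamond,\qquad s_l^2=\int\mathbb E|\widehat\xi_l-\bar\xi_l|^2d\omega,\qquad e_l^2=\int\mathbb E|\widehat\xi_l-\xi^*|^2d\omega.$$
By (3.5), some $\Delta'=\mathrm{poly}(\kappa)\Delta(x)$ bounds both $b_0$ and $\|\mathcal N(0)\|_\alpha$. Put $e_{-1}=\Delta'$.

The sum in Algorithm 1 telescopes in expectation. Thus $\bar\xi_l$ is $\Lambda$ applied to the function $\omega\mapsto\mathbb E\mathcal N_\omega(\widehat\xi_{l-1}(\omega))$. This function is within $\kappa s_{l-1}$ of $\mathcal N(\bar\xi_{l-1})$ in $\|\cdot\|_\alpha$. Given the site, the summands are independent. By (4.1), a summand of level $j$ has $L^2$ norm at most $\mathrm{poly}(\kappa)(e_j+e_{j-1})$.

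Together with (C.1), these facts give, for some $L=\mathrm{poly}(\kappa)$,
$$b_l\le\rho b_{l-1}+Ls_{l-1},\qquad s_l\le L\sum_{j<l}\frac{e_j+e_{j-1}}{M^{(l-j)/2}},\qquad e_l\le Lb_l+s_l. \tag{C.2}$$

Let $\vartheta=(1+\rho)/2$ and $M=\lceil24L^3/(\vartheta-\rho)\rceil^2$. We prove by induction that
$$b_l\le\Delta'\vartheta^l,\qquad s_l\le(\vartheta-\rho)L^{-1}\Delta'\vartheta^l.$$
Both hold for $l=0$. Assume that they hold below $l$. The bound on $b_l$ follows from the first inequality in (C.2). We also have $e_j\le2L\Delta'\vartheta^j$ for $-1\le j<l$. Since $\vartheta\ge1/2$,
$$s_l\le6L^2\Delta'\vartheta^l\sum_{i\ge1}\big(2/\sqrt M\big)^i\le\frac{24L^2\Delta'\vartheta^l}{\sqrt M}\le(\vartheta-\rho)L^{-1}\Delta'\vartheta^l.$$
This completes the induction. As $\omega_0$ has mass one,
$$\mathbb E|\widehat u-u_0^*(x)|^2\le e_k^2\le(2L\Delta'\vartheta^k)^2.$$
The right-hand side is at most $\varepsilon^2$ for the stated depth.

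**Cost.** Let $n_l$ bound the number of evaluations of $\mathcal N$ in a call of level $l$. We may take $n_{-1}=n_0=0$ and
$$n_l=\sum_{j<l}M^{l-j}(2+n_j+n_{j-1}).$$
By induction, $n_l\le4M^l\sum_{j<l}5^j\le(5M)^l$. This gives the bound on oracle calls.

Paths are revealed lazily. A value of $W$ is drawn when first needed, as a fresh increment or from the Brownian bridge between values already drawn. It is then shared by all sites that contain it. This reproduces the law of the algorithm exactly.

The time of any visited site is at most a sum of $O(k)$ geometric variables with mean $O(\kappa^2)$. Computing $y^0$ there takes a number of matrix-vector products proportional to that time. The bound on the expected running time follows. □

## D Proof of Supporting Lemmas

### D.1 Proof of Lemma A.1

Let $z'$ be the equilibrium for horizon $H'$, and let $g'$ be its process of cost gradients. Let $g''$ be the part of $g'$ at times $t\ge H$. By (3.5) with weight $\alpha_0/2$,
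$$\|g''\|_{\alpha_0}\le e^{-\alpha_0H/2}\|g'\|_{\alpha_0/2}\le\mathrm{poly}(\kappa)\Delta(x)e^{-\alpha_0H/2}.$$

Let $z$ be the restriction of $z'$ to $[0,H)$. Since $\mathcal T$ is causal and the field for horizon $H'$ vanishes at $z'$, the field for horizon $H$ at $z$ is the restriction of $-\mathcal J\mathcal T^*g''$. By Proposition 3.3, $z$ lies within $\mathrm{poly}(\kappa)\|g''\|_{\alpha_0}$ of the equilibrium for horizon $H$.

The two gradient processes obey a bound of the same form, once the shorter is extended by zero. By (3.1) and the Cauchy–Schwarz inequality, the map $g\mapsto\mathbb Ep_0$ has norm at most $\mathrm{poly}(\kappa)$ with respect to $\|\cdot\|_{\alpha_0}$. The lemma now follows from (3.4). □

### D.2 Proof of Lemma A.2

Choose $\gamma_*^{-2}<\lambda_0<\lambda_1<1$. We first show that the recursion (A.1) stops after finitely many steps for $\lambda_1$. Suppose that it does not.

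Take a stabilizing gain $K_0$, and let $\bar P$ solve
$$\bar P=Q+K_0^\top RK_0+(A-BK_0)^\top\bar P(A-BK_0).$$
Put $\nu=\lambda_0\lambda_1/(\lambda_1-\lambda_0)$, so that $\lambda_0|y+y'|^2\le\lambda_1|y|^2+\nu|y'|^2$ for all $y,y'$. We claim that, for all $i$, $x$ and $x'$,
$$\|x+x'\|_{P_i(\lambda_0)}^2\le\|x\|_{P_i(\lambda_1)}^2+\nu\|x'\|_{\bar P}^2.$$
This is clear for $i=0$. If it holds for $i$, the case $x'=0$ shows that $P_{i+1}(\lambda_0)$ is defined. Let $u$ be the minimizer in (A.1) at $x$ for $\lambda_1$. At $x+x'$, use the action $u-K_0x'$ and split the next state as
$$(Ax+Bu+Cv)+(A-BK_0)x'.$$
This gives the claim for $i+1$.

Taking $x=0$ shows that the nondecreasing sequence $P_i(\lambda_0)$ is bounded. It therefore has a limit $P_\infty\succeq\lambda_0Q$. The minimizing gains satisfy $\lambda_0K_i^\top RK_i\preceq P_\infty$, so they have a limit point $K$. Passing to the limit in (A.1) for each fixed $(x,v)$, we find that $(K,P_\infty/\lambda_0)$ satisfies (2.4) with $\gamma^2=1/\lambda_0<\gamma_*^2$. This is a contradiction.

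Let $j\ge1$ be the smallest index at which $C^\top P_j(\lambda)C\prec I$ fails for some $\lambda\in(0,\lambda_1]$. By minimality, $P_j(\lambda)$ is defined and continuous on $(0,\lambda_1]$. Taking $u=0$ in (A.1) shows inductively that it tends to zero as $\lambda\to0$. In particular, it is bounded on this interval.

By the intermediate value theorem, the largest eigenvalue $s$ of $C^\top P_jC$ takes every value in $(0,1)$. If $f$ is a corresponding unit eigenvector, then $|Cf|^2\ge s/\|P_j\|$ and
$$\Gamma\succeq\frac{Cff^\top C^\top}{1-s}.$$
Hence $\|\Gamma\|\to\infty$ as $s\uparrow1$. The conditions $s<1$ and $\|\Gamma\|>L$ are open in $\lambda$, so they hold for a rational $\lambda<\lambda_1$. □
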